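# The first training errors of Soft Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian patterns in dimension $N$, with random classes, are added one at a time to a training set until it stops being linearly separable. Discarding one pattern would then restore separability. We determine, for large $N$, how many training errors a Soft Margin Classifier without bias and with hyperparameter $C=\infty$ makes on this set. The answer depends sharply on the exponent $k$ of the slack variables. For $k<1$ the global minimizer makes exactly one error, with probability tending to one. For $k=1$ it makes about $\xi\ln N$ errors, where $\xi$ is random, with limiting density $\mathrm{erfc}\sqrt{t/2}$. For $k>1$ it misclassifies a positive fraction of the patterns, which we give in closed form. Unregularized logistic regression makes about $2\pi^{-3/8}\xi^{1/4}N^{3/4}(\ln N)^{-1/8}$ errors, with the same $\xi$. We also follow the errors as further patterns are added, and across the critical window of the perceptron's capacity.

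## 1 Introduction

A Soft Margin Classifier (SMC) [1] is a perceptron that may violate the constraints of the hard margin Support Vector Machine at a price. Given $M$ patterns $\mathbf x_\mu\in\mathbb R^N$ with classes $x^0_\mu=\pm1$, its weights minimize

$$
\tfrac12\,\mathbf w\cdot\mathbf w+C\sum_{\mu=1}^M\zeta_\mu^k,\qquad \zeta_\mu=(1-h_\mu)_+,\qquad h_\mu=x^0_\mu\,\mathbf w\cdot\mathbf x_\mu .
$$

Pattern $\mu$ is a *training error* if $h_\mu<0$, that is, if its slack $\zeta_\mu$ exceeds $1$.

Throughout the paper there is no bias, the patterns are independent standard Gaussian vectors, and the classes are independent fair signs, independent of the patterns. We take $C=\infty$, so that the classifier is any global minimizer of $\sum\zeta_\mu^k$. We write $n_k$ for its number of training errors. For comparison, $n_{\log}$ is the number of errors of the minimizer of the logistic cost $\sum\ln(1+e^{-h_\mu})$, and $n_0$ is the least number of patterns whose removal leaves a separable set.

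Let $\tau$ be the first $M$ for which no $\mathbf w$ makes all the $h_\mu$ positive. By the theorem of Wendel and Cover [2],

$$
\mathbb P(\tau\le M)=\mathbb P\big(\mathrm{Bin}(M-1,\tfrac12)\ge N\big), \tag{1}
$$

so $\tau$ equals $2N$ up to fluctuations of order $\sqrt N$. Risau-Gusman and Gordon [3] used statistical mechanics to compute the fraction $\epsilon_t$ of training errors as a function of $\alpha=M/N$. For $C\to\infty$ they found that it leaves zero at $\alpha=2$ continuously if $k=1$, and jumps to $0.105$ if $k=2$.

These curves are limits at fixed $\alpha$. They do not tell whether the jump is spread over many patterns or caused by one, nor what takes its place when $k=1$. We therefore ask: *how many errors does the classifier make on the first training set that is not separable?* At $M=\tau$ we prove the following asymptotics, in probability as $N\to\infty$.

| Cost | Number of training errors |
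|---|---|
| $0<k<1$ | $1$ |
| $k=1$ | $\xi\ln N$ |
| logistic | $2\pi^{-3/8}\,\xi^{1/4}N^{3/4}(\ln N)^{-1/8}$ |
| $k>1$ | $\frac M2\,\mathrm{erfc}\big[\Gamma(\frac{2k-1}{2k-2})^{k-1}\big]$ |

The same random variable $\xi$ appears in the two middle rows. Its limiting density is $\mathrm{erfc}\sqrt{t/2}$ on $t>0$.

Earlier work on training errors mostly keeps $\alpha$ fixed. Gardner and Derrida [4] calculated the minimal error with replica symmetry. Linear and quadratic costs were treated in [5], and replica symmetry breaking in [6]. Stojnic [7] proved that the Gardner–Derrida prediction is a one-sided bound. Convex classifiers now have a rigorous theory at fixed $\alpha$ [8–10], and a variational formula for the free energy with bounded continuous potentials is given in [11].

The behaviour of convex costs as $\alpha\downarrow2$ could also be sought by expanding the fixed-$\alpha$ equations. Such equations do not resolve the window $M-2N=O(\sqrt N)$, still less a single pattern. Inside that window, expected face numbers and intrinsic volumes of the associated random cones are known [12], and the sum of the SMC's dual variables has been studied numerically at $\alpha=2$ [13]. We know of no earlier limit law for the SMC's errors in the window or at $\tau$.

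Section 2 describes the geometry of a barely non-separable training set. Section 3 states the theorem and proves it for each type of cost. Section 4 discusses its scope.

## 2 What does a barely non-separable training set look like?

We show that the nonnegative linear dependences among the patterns form a polytope which, seen through any small set of coordinates, resembles a ball. The centre of this ball has an exactly computable law. Its radius is the one random quantity that survives in the limit.

We write $|\cdot|$ for Euclidean norms and for cardinalities, and $a_S$ for the restriction of a vector to an index set $S$. The letter $g$ denotes a standard Gaussian variable or vector, $g=g_+-g_-$, and $Q(x)=\mathbb P(g>x)$. We fix a sequence of integers $D\ge1$ with $D/N\to0$, and set

$$
\delta=D/N,\qquad \ell=\ln(1/\delta),\qquad s=D\ell^2,\qquad \gamma=\delta^{1/20}.
$$

Thus $\gamma$ is smaller than every power of $1/\ell$. Let $\mathcal M$ be the set of sizes $M$ with $|M-2N|\le D+\sqrt N\ln N$.

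### 2.1 The polytope of dependences

Let $X$ be the matrix with rows $x^0_\mu\mathbf x_\mu$, let $m=M/\sqrt{2\pi}$, and define

$$
A=\{a\in\mathbb R_+^M:\ X^{T}a=0,\ \mathbf 1\cdot a=m\}.
$$

By Gordan's theorem, removing the patterns in $S$ leaves a separable set if and only if no $a\in A$ vanishes on $S$. By Farkas' lemma, the system $X\mathbf w\ge\mathbf 1-\zeta$ is solvable if and only if $a\cdot\zeta\ge m$ for all $a\in A$. The slack vectors of the SMC are therefore the solutions of

$$
\text{minimize }\sum_\mu\zeta_\mu^k\quad\text{subject to}\quad \zeta\ge0,\quad a\cdot\zeta\ge m\ \text{ for all }a\in A. \tag{2}
$$

For $M>N$, the kernel of $X^T$ is a uniformly distributed subspace of dimension $n=M-N$. After enlarging the probability space, it is the range of an $M\times n$ standard Gaussian matrix $Y$, with rows $y_\mu$. This is Gaussian Gale duality; see [14, Proposition 2.5]. For each $M$ we choose such a $Y$, and a standard Gaussian vector $z\in\mathbb R^n$ independent of everything else. Put

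$$
V_S=\{v\in\mathbb R^n:\ |v|=1,\ y_\mu\cdot v\ge0\text{ for all }\mu\notin S\},\qquad V=V_\emptyset .
$$

The elements of $A$ are positive multiples of the vectors $Yv$, $v\in V$. When $V_S$ is nonempty, let $v_S$ be its lexicographically smallest point. When $V$ is nonempty, define

$$
W=\mathbb E_z\max_{v\in V}z\cdot v,\qquad \Delta=W^2,\qquad Z=z\cdot v_\emptyset .
$$

Finally, let $\hat z$ be the projection of $z$ on the cone $\{v:Yv\ge0\}$, and let $u=|\hat z|$. If $u>0$, then $\hat v=\hat z/u$ maximizes $z\cdot v$ on $V$, with maximum $u$. In that case we put $b=Y\hat v$. The ball will have centre $b$ and radius $W$.

We use Gaussian concentration for Lipschitz functions and two standard consequences of Gordon's comparison theorems [15]. Let $G$ be a $d\times n$ standard Gaussian matrix. First, for nonempty closed $F\subset\mathbb R^d$,

$$
\mathbb E\min_{|v|=1}\mathrm{dist}(Gv,F)\ge\mathbb E\,\mathrm{dist}(g,F)-\sqrt n. \tag{3}
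$$

Second, if $T\subset\mathbb R^n$ is compact, $|v|\le\rho$ on $T$, and $R=\mathbb E\max_{v\in T}g\cdot v$, then

$$
R-\rho\sqrt d\le\mathbb E\min_{|\theta|=1}\max_{v\in T}\theta\cdot Gv\le\mathbb E\max_{|\theta|=1}\max_{v\in T}\theta\cdot Gv\le R+\rho\sqrt d. \tag{4}
$$

This is the Gaussian form of the Dvoretzky–Milman theorem. We apply it after deleting some constraints, as in the cavity method [16].

### 2.2 The ball

**Lemma 1.** *Uniformly for $M\in\mathcal M$, the following holds with probability $1-O(N^{-2})$. The set $V$ is empty or has diameter at most $\gamma$. If $u>0$, then with $\eta=\gamma(W+\sqrt D)$:*

- **(G1)** *$|u-W-Z|\le\gamma\sqrt D$. Every $a\in A$ satisfies $|a-b|\le\gamma\sqrt N$, and $A$ contains a multiple $(1+O(\gamma))\,b$.*
- **(G2)** *If $a\in A$ and $|S|\le s$, then $|a_S-b_S|\le W+\eta$.*
- **(G3)** *If $|S|\le s$, $f\in\mathbb R_+^S$ and $|f-b_S|\le W-\eta$, then some $a\in A$ satisfies $a_S\le(1+\gamma)f$ coordinatewise.*

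*Proof.* Let $B=\sqrt D\,\ell^2$. There are at most $e^{s\ell}$ sets with $|S|\le s$. Since $B^2=s\ell^2$ and $s\ell\ge\ln N$, events of probability $O(e^{-B^2/2})$ can be excluded for all these sets at once.

*Step 1: the sets $V_S$ are small.* Let $H=B^2+\sqrt N\ln N$. Let $F$ consist of the $f\in\mathbb R^M$ that have at most $s$ negative coordinates and satisfy $|\mathbf 1\cdot f-m|\ge10\sqrt{NH}$. With probability $1-O(N^{-2})$, a Gaussian vector $g\in\mathbb R^M$ satisfies

$$
|g_-|^2\ge n-2H,\qquad|\mathbf 1\cdot g_+-m|\le\sqrt{NH},\qquad|g_S|\le2B\quad\text{for all }|S|\le s.
$$

For $f\in F$, the distance $d=|f-g_+|$ then obeys $d^2\ge81NH/M\ge27H$. Only the negative coordinates of $f$ contribute negatively to $g_-\cdot f$, so $g_-\cdot f\ge-2Bd$. Hence

$$
|g-f|^2=|g_-|^2+d^2+2g_-\cdot f\ge n-2H+\tfrac12d^2-8B^2\ge n+H .
$$

The right side of (3) is thus at least a positive constant times $\ln N$. The minimum in (3) is a 1-Lipschitz function of the matrix. So, with probability $1-O(N^{-2})$, no unit vector $v$ has $Yv\in F$. By linearity,

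$$
\mathbf 1\cdot Yv=\big(1+O(\sqrt{H/N})\big)\,m\qquad\text{for all }v\in\mathrm{conv}\,V_S,\ |S|\le s. \tag{5}
$$

Apply (5) to $v,v'\in V_S$ and to $(v+v')/|v+v'|\in V_S$. This gives $|v+v'|=2-O(\sqrt{H/N})$, and so $|v-v'|=O((H/N)^{1/4})$. As $\delta\ge1/N$, we have $H/N=O(\delta^{0.49})$. Therefore every $V_S$ has diameter at most $\rho:=\delta^{0.12}$.

*Step 2: their images are round.* Fix $S$ with $V_S$ nonempty and of diameter at most $\rho$. The set $V_S$ is independent of $z$ and of the matrix $Y_S$ formed by the rows in $S$. Put

$$
R=\mathbb E_z\max_{V_S}z\cdot v,\qquad c=Y_Sv_S,\qquad\varepsilon=2\rho B,\qquad\Phi(v)=\big(Y_Sv,\ z\cdot(v-v_S)\big).
$$

Apply (4) and concentration to $T=V_S-v_S$. Except with probability $O(e^{-B^2/2})$, the support function of $\Phi(V_S)-(c,0)$ is within $\varepsilon$ of $R$ in every unit direction. Hence

$$
\mathrm{Ball}\big((c,0),R-\varepsilon\big)\subset\Phi(\mathrm{conv}\,V_S)\subset\mathrm{Ball}\big((c,0),R+\varepsilon\big), \tag{6}
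$$

where a ball of negative radius is empty. With the same exceptional probability, $|c|\le2B$ and, if $V\neq\emptyset$, $|z\cdot(v_S-v_\emptyset)|\le\varepsilon$. We assume these facts for all $|S|\le s$, and we assume $u>0$.

The case $S=\emptyset$ gives $|u-Z-W|\le\varepsilon$. The rest of (G1) follows from (5), the bound on the diameter, and the standard bound $\|Y\|\le3\sqrt N$.

*Step 3: the centres and radii agree.* Let $t_*=z\cdot(\hat v-v_S)$, so that $|t_*-W|\le2\varepsilon$. Put $\omega_\pm=(R\pm\varepsilon)_+^2-|c_-|^2$. For $f\ge0$ we have

$$
|f-c|^2=|f-c_+|^2+|c_-|^2+2f\cdot c_- .
$$

The outer inclusion in (6) therefore gives

$$
|Y_Sv-c_+|^2+\big(z\cdot(v-v_S)\big)^2\le\omega_+\qquad(v\in V). \tag{7}
$$

If $\omega_->0$, the inner inclusion gives

$$
0\le f\le c_+,\quad |f-c_+|^2+t^2\le\omega_-\quad\Longrightarrow\quad(f,t)=\Phi(v)\text{ for some }v\in\mathrm{conv}\,V_S. \tag{8}
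$$

Such a $v$ has $Yv\ge0$ and $|v|\le1$, so $z\cdot v\le u$ and $t\le t_*$. Taking $f=c_+$ shows that $\omega_-\le(W+2\varepsilon)^2$. This is also true, trivially, if $\omega_-\le0$.

It follows that $R\le W+3B$. Hence $\omega_+-\omega_-=O(\sigma^2)$, where $\sigma=\sqrt\rho\,(W+B)=o(\eta)$. Using (7) at $v=\hat v$, we conclude that

$$
\omega_\pm=W^2+O(\sigma^2),\qquad|b_S-c_+|=O(\sigma).
$$

By (5), every $a\in A$ equals $(1+O(\rho^2))Yv$ for some $v\in V$. So (7) proves (G2).

For (G3), put $f'=\min(f,c_+)$. Then $|f'-c_+|\le|f-c_+|\le W-\eta/2$, and $(W-\eta/2)^2<\omega_-$ because $W\ge\eta$. Apply (8) to $(f',0)$, and rescale $Yv$ into $A$ by (5). ∎

### 2.3 The centre

When $u>0$, let $N+J$ be the number of positive coordinates of $b$. The first formula below is the known expression for the expected intrinsic volumes of a random cone [12, 17]. Wendel's sign-change argument proves it and also gives the law of $b$.

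**Lemma 2.** *For $1\le j\le n$,*

$$
\mathbb P(u>0,\ J=j)=2^{-M}\binom M{N+j}.
$$

*Given this event, $u^2$ has the $\chi^2_j$ law and is independent of $b$. The support of $b$ is uniform among sets of size $N+j$, and its nonzero coordinates are independent copies of $|g|$.*

*Proof.* By general position, $b$ has at most $n-1$ zeros. Fix a set $I$ of size $n-j$, and write $z=z_I-\sum_{\mu\in I}\lambda_\mu y_\mu$, with $z_I$ orthogonal to these rows. By the optimality conditions for a projection, up to a null event, $u>0$ and $b$ has zero set $I$ exactly when

$$
\lambda_\mu>0\quad(\mu\in I),\qquad y_\mu\cdot z_I>0\quad(\mu\notin I).
$$

In that case $\hat z=z_I$.

Without conditioning, $|z_I|^2$ is $\chi_j^2$, and the numbers $y_\mu\cdot z_I/|z_I|$, $\mu\notin I$, are independent standard Gaussians, independent of $|z_I|$. Reversing one row of $Y$ preserves the law of $(Y,z)$, the vector $z_I$ and all the numbers $|y_\mu\cdot z_I|$. It reverses exactly one of the $M$ displayed signs. These signs are therefore uniform, and independent of $|z_I|$ and of the $|y_\mu\cdot z_I|$. ∎

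Define the level $L(t)$ by $MQ(L(t))=tD\ell$. For fixed distinct $t,t'>0$, Gaussian tail asymptotics give

$$
L(t)\sim\sqrt{2\ell},\qquad L(t)-L(t')\sim\frac{\ln(t'/t)}{\sqrt{2\ell}}. \tag{9}
$$

The first relation also holds for $t=\ell^{-1/2}$. Let $\beta_i$ be the norm of the last $i$ coordinates of $b$. We need three laws of large numbers.

- **(R1)** $M^{-1}\sum_\mu\psi(b_\mu)\to\mathbb E\psi(g_+)$ for each continuous $\psi$ of polynomial growth.
- **(R2)** For each fixed $t>0$, and for $t=\ell^{-1/2}$,
$$
\#\{b_\mu>L(t)\}\sim tD\ell,\qquad\sum_\mu(b_\mu-L(t))_+^2\sim tD,\qquad\#\{b_\mu>L(t)/2\}\sim MQ(L(t)/2).
$$
- **(R3)** If $D\to\infty$, then $\beta_{D-1}^2\sim\beta_D^2\sim D/2$.

Let $j_0=D+\sqrt N\ln N$. By Lemma 2, the events $\{J>j_0\}$, $M\in\mathcal M$, have total probability $o(1)$, and we discard them.

Given $J=j\le j_0$, each relation in (R1)–(R3) fails, at any fixed precision, with probability $o(1/D)$. For (R1), Chebyshev's inequality gives $O(1/N)$. For (R2) it gives $O(1/(tD\ell))$, since $\mathbb E(g-x)_+^i\sim i!\,Q(x)/x^i$ as $x\to\infty$. For (R3), hypergeometric and $\chi^2$ tail bounds give a probability exponentially small in $D$.

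### 2.4 The radius

We now pass to the random size $M=\tau+D-1$. Let $\Sigma_D$ be a sum of $D$ independent copies of $g_+^2$, with partial sums $\Sigma_i$ and $\Sigma_0=0$. Put

$$
F_D(t)=\mathbb P(\Sigma_{D-1}\le t<\Sigma_D).
$$

Since $\int_0^\infty F_D=\mathbb Eg_+^2=\frac12$, the function $2F_D$ is a probability density.

The event $\{Z>0\}$ implies $u>0$. It has probability $\frac12$ and is independent of the patterns and of $W$. Conditioning on it does not affect any statement about the training errors or about $\Delta$.

**Lemma 3.** *Let $M=\tau+D-1$, where $D$ is constant or tends to infinity. Given $Z>0$, properties (G1)–(G3) hold with probability tending to one, and (R1)–(R3) hold in probability. If $D\to\infty$, then $\Delta/D\to\frac12$ in probability. If $D$ is constant, then $\Delta$ converges in law to the density $2F_D$.*

*Proof.* By (1), $M\in\mathcal M$ with probability tending to one. A union bound over $\mathcal M$ gives (G1)–(G3).

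Removing the last $D-1$ patterns leaves a non-separable set, whereas removing the last $D$ leaves a separable one. By (G2), and by (G3) with $f=0$,

$$
\beta_{D-1}\le W+\eta,\qquad\beta_D>W-\eta. \tag{10}
$$

*The laws of large numbers.* We have $\sum_M2^{-M}\binom Mr=2$ for every $r$, and $\sum_j\mathbb P(\chi_j^2\le K)=O(K)$ for $K\ge1$. For any events $\mathcal B_M$ determined by $b$, Lemma 2 thus gives

$$
\sum_{M\in\mathcal M}\mathbb P(\mathcal B_M,\ 0<u^2\le K,\ J\le j_0)\le O(K)\max_{M\in\mathcal M,\ j\le j_0}\mathbb P(\mathcal B_M\mid J=j). \tag{11}
$$

In (11) each term refers to a deterministic size.

At the random size, (10) and (G1) show that $u^2=O(\beta_D^2+KD)$ whenever $0<Z\le\sqrt K$. Apply (11) to each range $2^iKD<\beta_D^2\le2^{i+1}KD$, noting that $\beta_D^2$ is stochastically dominated by $\chi^2_D$ given $J$. We obtain

$$
\mathbb P(Z>0,\ \beta_D^2>KD)\le Q(\sqrt K)+\sum_{i\ge0}O(2^iKD)\,\mathbb P(\chi_D^2>2^iKD)+o(1).
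$$

The sum tends to zero as $K\to\infty$, uniformly in $D$. Hence $u^2/D$ and $\Delta/D$ are tight.

Now use (11) with $K$ a large multiple of $D$. An event of conditional probability $o(1/D)$ then has probability $o(1)$ at the random size. This proves (R1)–(R3). If $D\to\infty$, then (10) and (R3) give $\Delta/D\to\frac12$.

*The limit law.* Let $D$ be constant, and define a measure on $[0,\infty)$ by

$$
\nu_N(I)=\sum_{M\in\mathcal M}\mathbb P(V\ne\emptyset,\ \mathrm{diam}\,V\le\gamma,\ W^2\in I).
$$

Given a $Y$ counted here, concentration shows that $\max_Vz\cdot v-Z-W$ is sub-Gaussian with scale $\gamma$. In particular, $0<u\le W+2$ with conditional probability at least $\frac14$. Lemma 2 and the two sums preceding (11) then give $\nu_N([0,K])=O(K)$ for $K\ge1$.

Let $\nu$ be a subsequential vague limit of $\nu_N$, and let $\psi$ be continuous with compact support in $(0,\infty)$. We compute the limit of $\sum_{M\in\mathcal M}\mathbb E\psi(u)$ in two ways. Conditioning on $Y$ gives $\int\mathbb E\psi(\sqrt t+g)\,\nu(dt)$; large $t$ are controlled by Gaussian tails and the linear bound on $\nu_N$. Lemma 2 gives $2\sum_{j\ge1}\mathbb E\psi(\chi_j)$, by dominated convergence. Thus, for $r>0$,

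$$
\frac1{\sqrt{2\pi}}\int e^{r\sqrt t}\,e^{-t/2}\,\nu(dt)=2\sum_{j\ge1}\frac{r^{j-1}}{2^{j/2-1}\Gamma(j/2)} .
$$

This moment generating function determines $\nu$. The measure $2\,dt$ satisfies the equation: expand in $r$ and use $\Gamma(\frac{i+1}2)\Gamma(\frac i2+1)=2^{-i}\sqrt\pi\,i!$. Hence $\nu_N\to2\,dt$.

Let $I\subset(0,\infty)$ be a compact interval. At the random size,

$$
\mathbb P(\Delta\in I)\le2\sum_{M\in\mathcal M}\mathbb P\big(V\ne\emptyset,\ \mathrm{diam}\,V\le\gamma,\ W^2\in I,\ Z>0,\ (10)\text{ holds}\big)+o(1).
$$

For deterministic $M$, permuting the rows of $Y$ fixes $V$ and permutes $b$. Given $V$, $z$ and the empirical distribution of $b$, the last $D$ coordinates of $b$ are therefore a sample without replacement. That empirical distribution is close to the law of $g_+$, apart from terms of total probability $O(|\mathcal M|/N)+o(1)=o(1)$.

So (10) has conditional probability $F_D(W^2)+o(1)$, uniformly for $W^2\in I$. As $\mathbb P(Z>0\mid Y)=\frac12$, we get

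$$
\limsup\mathbb P(\Delta\in I)\le\int_I2F_D(t)\,dt .
$$

No mass escapes to infinity, by tightness. None accumulates at zero, because $\limsup\mathbb P(\Delta\le t)\le\nu([0,t])=2t$. Since $2F_D$ has total mass one, these upper bounds imply convergence in law. ∎

## 3 Results

For random quantities, $\sim$ means that the ratio tends to $1$ in probability. The exponent $k$ is fixed, and the statements hold for every choice of global minimizer.

**Theorem.** *Consider Gaussian patterns with random classes, no bias and $C=\infty$. Let $M=\tau+D-1$, where $D\ge1$ is either constant, or tends to infinity with $D=o(N)$. Put $\ell=\ln(N/D)$. As $N\to\infty$:*

**(a)** *For $k>1$, in probability,*

$$
\frac{n_k}M\to\epsilon_k^*:=\frac12\,\mathrm{erfc}\left[\Gamma\Big(\frac{2k-1}{2k-2}\Big)^{k-1}\right].
$$

**(b)** $n_1\sim\Delta\,\ell$.

**(c)** $n_{\log}\sim2\pi^{-3/8}\,\Delta^{1/4}N^{3/4}\ell^{-1/8}$.

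**(d)** *Let $0\le k<1$. If $D/\ln N\to0$, then $\mathbb P(n_k=1)\to1$. If $D/\ln N\to\infty$, then*

$$
n_k\sim\Big(\frac{2-k}{2-2k}\Big)^2\frac\Delta{2\ell}.
$$

*Here $\Delta\sim D/2$ if $D\to\infty$, and $\Delta$ converges in law to the density $2F_D$ if $D$ is constant.*

For $D=1$ the density is $2Q(\sqrt t)=\mathrm{erfc}\sqrt{t/2}$, and $\Delta$ is the variable $\xi$ of the introduction.

By Lemma 3, $\Delta/D$ is tight in $(0,\infty)$. Passing to subsequences, it suffices to treat a deterministic sequence of configurations satisfying (G1)–(G3), (R1), (R2) and $\Delta/D\to t_0\in(0,\infty)$. Only countably many relations need to be imposed, since (R2) extends from rational $t$ by monotonicity. Along such a sequence, $\eta=O(\gamma W)$.

### 3.1 Exponents larger than one

Let $p=k/(k-1)$, and let $a$ minimize $\sum a_\mu^p$ on $A$. Put

$$
\zeta_\mu=m\,a_\mu^{p-1}\Big/\sum_\nu a_\nu^p .
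$$

The first-order condition for $a$ says that $a'\cdot\zeta\ge a\cdot\zeta=m$ for all $a'\in A$, so $\zeta$ is feasible in (2). By Hölder's inequality, every feasible $\zeta'$ satisfies $\|\zeta'\|_k\ge m/\|a\|_p$, with equality only at $\zeta$. Thus $\zeta$ is the solution.

By (G1) and (R1), the empirical distribution of $a$ tends to the law of $g_+$. Fatou's lemma gives $\liminf M^{-1}\sum a_\mu^p\ge\mathbb Eg_+^p$. Comparison with the multiple of $b$ that lies in $A$ gives the matching upper bound. Therefore

$$
\frac1m\sum_\mu a_\mu^p\to\sqrt{2\pi}\,\mathbb Eg_+^p=2^{(p-1)/2}\,\Gamma\Big(\frac{p+1}2\Big).
$$

Pattern $\mu$ is an error exactly when $a_\mu^{p-1}$ exceeds the left side. The fraction of errors thus tends to $Q\big(\sqrt2\,\Gamma(\frac{p+1}2)^{1/(p-1)}\big)=\epsilon_k^*$. This proves (a). ∎

For $k=2$ we obtain $Q(\sqrt{\pi/2})\approx0.105$, the value reported in [3]. The whole jump is therefore caused by the single pattern number $\tau$.

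### 3.2 Exponent one

Let $L_*=\min_{a\in A}\max_\mu a_\mu$, attained at $a^*$. By the minimax theorem, a solution of (2) has $\sum\zeta_\mu=m/L_*$. Since $a^*\cdot\zeta\ge m$, we have $a^*_\mu=L_*$ on the support $T$ of $\zeta$.

Let $\mathcal E=\{\mu:\zeta_\mu>1\}\subset T$ be the set of errors, and let $U=\{\mu:b_\mu>L_*\}$. We show that $\mathcal E$ and $U$ nearly coincide.

Applying (G2) to $a^*$ gives

$$
\sum_{\mu\in S}(b_\mu-L_*)^2\le(W+\eta)^2\qquad\text{for }S\subset T\cup U,\ |S|\le s. \tag{12}
$$

This forces $L_*\ge L(2t_0)$. Otherwise, by (R2), the set $S=\{b_\mu>L(2t_0)\}$ would give a sum of at least $(2-o(1))W^2$.

Only $O(D\ell)$ indices have $b_\mu>L(3t_0)$. By (9), every other element of $T\cup U$ contributes at least a positive constant times $1/\ell$ to (12). Hence $|T\cup U|=O(D\ell)$, and (12) holds with $S=T\cup U$. Moreover, (G2) and (R2) give

$$
\sum_{\mu\in T}a_\mu\le\sqrt{|T|}\,\big(|b_T|+W+\eta\big)=O(D\ell^{3/2})=o(\gamma m)\qquad(a\in A).
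$$

Put $L'=(1-\ell^{-2})L_*$, and suppose that $|(b_{\mathcal E}-L')_+|\le W-\eta$. Then (G3), with $f=\min(b_{\mathcal E},L')$, provides an $a\in A$ with $a_\mu\le(1+\gamma)L'$ on $\mathcal E$. Since $\zeta_\mu\le1$ outside $\mathcal E$,

$$
a\cdot\zeta\le(1+\gamma)(1-\ell^{-2})\,m+o(\gamma m)<m,
$$

which contradicts feasibility. So $|(b_{\mathcal E}-L')_+|>W-\eta$.

By (R2), this implies $L'\le L(t_0/2)$, and hence $L_*-L'=O(\ell^{-3/2})$. As $|\mathcal E|=O(D\ell)$, replacing $L'$ by $L_*$ changes the norm by $o(W)$. Thus the indices in $\mathcal E\cap U$ already contribute $(1-o(1))\Delta$ to (12). Writing $\mathcal R=(T\cup U)\setminus(\mathcal E\cap U)$, we obtain

$$
\sum_\mu(b_\mu-L_*)_+^2\sim\Delta,\qquad\sum_{\mu\in\mathcal R}(b_\mu-L_*)^2=o(D).
$$

The first relation, with (R2) and (9), gives

$$
L_*=L(t_0)+o(\ell^{-1/2}),\qquad|U|\sim\Delta\ell. \tag{13}
$$

Now fix $t'<t_0<t''$. By the second relation, all but $o(D\ell)$ elements of $\mathcal R$ have $L(t'')<b_\mu\le L(t')$. So $|\mathcal R|\le(t''-t'+o(1))D\ell$. Letting $t'$ and $t''$ tend to $t_0$ gives $|\mathcal E|\sim|U|$, which proves (b). ∎

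### 3.3 The logistic cost

For a non-separable set in general position, the logistic cost is coercive and strictly convex. At its minimizer, the numbers $\phi_\mu=1/(1+e^{h_\mu})$ satisfy $X^T\phi=0$. So $\phi=\lambda a$ with $a\in A$ and $\lambda<1/L_*$. The errors are the patterns with $a_\mu>1/(2\lambda)$.

Consider the concave function

$$
\mathcal H(f)=-\sum_\mu\big[f_\mu\ln f_\mu+(1-f_\mu)\ln(1-f_\mu)\big].
$$

Its gradient at $\phi$ is $X\mathbf w$, which is orthogonal to $\ker X^T$. Hence $\phi$ maximizes $\mathcal H$ on $\ker X^T\cap[0,1]^M$.

We claim that $\lambda>(1-2\ell^{-2})/L_*$. Put $\lambda_1=(1-\ell^{-2})/L_*$. For $0<r\le\lambda_1$,

$$
\frac d{dr}\mathcal H(ra^*)=\sum_{\mu:\,a^*_\mu>0} a_\mu^*\ln\frac{1-ra_\mu^*}{ra_\mu^*}.
$$

The logarithm is at least $\ln2$ where $a^*_\mu\le L_*/3$, and at least $-2\ln\ell$ elsewhere. The coordinates exceeding $L_*/3$ have sum at most $3|a^*|^2/L_*=O(M/\sqrt\ell)$. The derivative is therefore at least $m/2$ for large $N$.

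If the claim failed, $\mathcal H(\lambda_1a^*)-\mathcal H(\lambda a^*)$ would be at least a positive constant times $M\ell^{-5/2}$. But the binary entropy is Hölder continuous with exponent $\frac12$, and $|a-a^*|\le2\gamma\sqrt N$, so $|\mathcal H(\lambda a^*)-\mathcal H(\lambda a)|=O(M\sqrt\gamma)$. This would contradict the maximality of $\phi$. The claim and (13) give

$$
\frac1{2\lambda}=\frac{L(t_0)}2+o(\ell^{-1/2}). \tag{14}
$$

It remains to count the coordinates of $a$ above this level. The Gaussian tail satisfies $Q(x/2)\sim2(x\sqrt{2\pi})^{-3/4}Q(x)^{1/4}$. So (R2) gives, for fixed $t$,

$$
\#\{b_\mu>L(t)/2\}\sim2\pi^{-3/8}(tD)^{1/4}N^{3/4}\ell^{-1/8}. \tag{15}
$$

To pass from $b$ to $a$, we use Lemma 1 a second time, with $D'=\lceil\delta^{1/4}N\rceil$ in place of $D$. By a union bound over $\mathcal M$, its conclusions may be added to our assumptions. The objects $A$, $b$ and $W$ do not depend on this parameter, and $W^2=O(\delta^{3/4}D')$. Thus (G2) gives

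$$
|a_S-b_S|^2=O(\delta^{1/40}D')\qquad\text{for all }|S|\le D'.
$$

At most $O(\delta^{1/40}\ell^2D')$ indices can therefore have $|a_\mu-b_\mu|>1/\ell$. This is negligible compared with (15), which is of order $D'\ell^{-1/8}$. By (14) and (9), the number of errors lies asymptotically between the values of (15) at any $t'<t_0$ and any $t''>t_0$. This proves (c). ∎

### 3.4 Exponents smaller than one

Let $L=L(\ell^{-1/2})$ and $r_0=\Delta/L^2\sim\Delta/(2\ell)$. By (R2), about $D\sqrt\ell$ coordinates of $b$ exceed $L$, while $|(b-L)_+|=o(W)$. In the two cases of (d) we have $r_0\to0$ and $r_0\to\infty$ respectively.

Consider first $k=0$, and fix $\varepsilon\in(0,1)$. Any $\lceil(1+\varepsilon)r_0\rceil$ coordinates of $b$ exceeding $L$ have norm greater than $W+\eta$. By (G2), no $a\in A$ vanishes on them, so their removal restores separability. Conversely, if $|S|\le(1-\varepsilon)r_0$, then $|b_S|\le L\sqrt{|S|}+o(W)\le W-\eta$. By (G3), some $a\in A$ vanishes on $S$. This proves (d) for $k=0$.

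Now let $0<k<1$, and let $\zeta$ solve (2), with support $T$. The cost is smooth in the variables $\zeta_T$, and there are finitely many linear constraints, one for each vertex of $A$. The Kuhn–Tucker conditions give an $a\in A$ with $a\cdot\zeta=m$ such that $\zeta_\mu^{k-1}$ is proportional to $a_\mu$ on $T$. Put $q=k/(1-k)$ and $\theta_\mu=a_\mu/L$. Then

$$
\zeta_\mu=\frac mL\,\frac{\theta_\mu^{-1-q}}{\sum_T\theta_\nu^{-q}}\quad(\mu\in T),\qquad\sum_\mu\zeta_\mu^k=\Big(\frac mL\Big)^k\Big(\sum_T\theta_\mu^{-q}\Big)^{1-k}. \tag{16}
$$

We compare $\zeta$ with a slack vector that is constant on $r\le s$ indices where $b_\mu>L$, and zero elsewhere. By (G2), the constant $m/(rL-\sqrt r\,(W+\eta))$ is feasible whenever it is positive. This gives

$$
\sum_T\theta_\mu^{-q}\le r\Big(1-(1+o(1))\sqrt{r_0/r}\Big)^{-q}. \tag{17}
$$

Also by (G2),

$$
\sum_{\mu\in S}(\theta_\mu-1)_+^2\le(1+o(1))\,r_0\qquad(|S|\le s). \tag{18}
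$$

If $r_0\to0$, take $r=1$. The sum in (17) is at most $1+o(1)$, and by (18) each of its terms is at least $1-o(1)$. So $|T|=1$. The only nonzero slack is $m/a_\mu>1$, and $n_k=1$.

Suppose now that $r_0\to\infty$. The function $\theta^q(1-\theta)_+^2$ has a unique maximum, of value $\kappa$, at

$$
\theta_*=\frac q{q+2}=\frac k{2-k}.
$$

Taking $r=\lceil r_0/(1-\theta_*)^2\rceil$ in (17) gives

$$
\kappa\sum_T\theta_\mu^{-q}\le(1+o(1))\,r_0. \tag{19}
$$

By (18), for each $K\ge2$ at most $2r_0/(K-1)^2$ indices have $\theta_\mu>K$. Together with (19), this shows that $|T|=O(r_0)$. Then (18) with $S=T$ gives $|a_T|=O(W)$.

We must have $|(b_T-(1-\gamma)a_T)_+|>W-\eta$. Otherwise (G3), with $f=\min(b_T,(1-\gamma)a_T)$, would produce an $a'\in A$ with $a'\cdot\zeta\le(1-\gamma^2)m$. Since $|(b-L)_+|=o(W)$, it follows that

$$
\sum_T(1-\theta_\mu)_+^2\ge(1-o(1))\,r_0. \tag{20}
$$

Subtracting (20) from (19), we find

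$$
\sum_T\big[\kappa\theta_\mu^{-q}-(1-\theta_\mu)_+^2\big]\le o(r_0).
$$

The bracket is nonnegative. On $(0,K]$ it is bounded away from zero outside any neighbourhood of $\theta_*$. As $K$ is arbitrary, all but $o(r_0)$ of the indices in $T$ have $\theta_\mu=\theta_*+o(1)$.

Now (19) bounds $|T|$ from above and (20) bounds it from below, so $|T|\sim r_0/(1-\theta_*)^2$. By (16), the indices with $\theta_\mu$ near $\theta_*$ have slacks of order $m/(Lr_0)\to\infty$, and so they are errors. Since $1/(1-\theta_*)=(2-k)/(2-2k)$, this proves (d). ∎

### 3.5 Training sets of prescribed size

The same laws hold when $M$ is fixed in advance. For a separable set, put $\Delta=0$.

**Corollary.** *Keep the model of the theorem, and let $M$ be deterministic.*

*(i) If $M=2N+D$ with $D/\sqrt N\to\infty$ and $D/N\to0$, then (a), (b), (c) and the second formula in (d) hold with $\Delta\sim D/2$.*

*(ii) If $(M-2N)/\sqrt N\to t\in\mathbb R$, the same formulas hold with $\ell=\frac12\ln N$ on the event that the set is not separable, and*

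$$
\Delta/\sqrt N\to\tfrac12\big(t+\sqrt2\,g\big)_+\quad\text{in law.}
$$

*Proof.* In case (ii) take $D=\lceil\sqrt N\rceil$. In both cases $M\in\mathcal M$. By (1) and Lemma 2, the event $\{V\ne\emptyset\}$ and its subevent $\{u>0\}$ differ in probability by $o(1)$.

Set $J=0$ when $u=0$. Then $J$ has the law of $(\mathrm{Bin}(M,\frac12)-N)_+$. On $\{u>0\}$, Lemma 2 and (G1) give $\Delta\sim u^2\sim J$. The central limit theorem gives the stated limits, and shows that $\Delta/D$ is tight in $(0,\infty)$ on this event. Properties (R1) and (R2) follow directly from Lemma 2. Sections 3.1–3.4 then apply unchanged. ∎

In (i), $D/N$ may tend to zero arbitrarily slowly. A diagonal argument therefore gives the onset of the learning curves when $N\to\infty$ first and $\alpha\downarrow2$ afterwards. With $\ell=\ln\frac1{\alpha-2}$,

$$
\epsilon_t\sim\begin{cases}
\epsilon_k^*, & k>1,\\[3pt]
\pi^{-3/8}\big(\frac{\alpha-2}2\big)^{1/4}\ell^{-1/8}, & \text{logistic cost},\\[3pt]
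\frac14(\alpha-2)\,\ell, & k=1,\\[3pt]
\big(\frac{2-k}{2-2k}\big)^2\,\frac{\alpha-2}{8\ell}, & 0\le k<1.
\end{cases}
$$

Precisely, the probability that the ratio of the two sides differs from $1$ by more than a fixed amount vanishes under $\lim_{\alpha\downarrow2}\limsup_{N\to\infty}$. For $k=0$ this agrees with the leading term of the Gardner–Derrida curve [4].

## 4 Conclusions

For Gaussian patterns with random classes, no bias and $C=\infty$, we have determined how training errors first appear. The pattern that destroys separability produces one error if $k<1$, a random multiple of $\ln N$ errors if $k=1$, and a positive fraction of errors if $k>1$. Logistic regression lies between the last two cases, with $N^{3/4}$ errors up to a logarithmic factor.

All these behaviours come from the ball of Lemma 1. Exponents $k>1$ depend only on its centre. The exponent $k=1$ uses its radius to cut the largest coordinates of the centre down to a common level, and essentially misclassifies the patterns above that level. The logistic cost misclassifies those above half the level. Exponents $k<1$ spend the radius on far fewer patterns. For $\ln N\ll D\ll N$ they come within a constant factor of the minimal number of errors, whereas $k=1$ exceeds it by a factor asymptotic to $2\ln^2(N/D)$.

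We have not treated $k<1$ when $D$ is of the exact order of $\ln N$. For $k<1$ the results concern the global minimizer of a non-convex cost, and say nothing about the difficulty of finding it. The asymptotics involve the slowly growing parameter $\ell$, and we make no claim about their accuracy at moderate $N$.

Finite $C$, a bias and non-Gaussian patterns are not covered, nor are the unrealizable teacher rules of [3]. For those rules we expect a similar ball with a different centre. The tail of that centre should depend on whether the unavoidable errors lie in a bounded strip, so the two types of rules distinguished in [3] may already differ in their first errors.
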